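# Minimizing SONET ADMs in rings: ratio 5/4 + ε for arcs and 4/3 + ε for chords

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ADM minimization problem, wavelengths are assigned to traffic streams on an optical ring so that as few SONET add-drop multiplexers (ADMs) as possible are needed. For every fixed $\varepsilon>0$, we give deterministic polynomial time algorithms with approximation ratio $\frac54+\varepsilon$ for the *arc version*, in which the routes are prescribed, and $\frac43+\varepsilon$ for the *chord version*, in which the algorithm chooses them. These improve the ratios $\frac{47}{34}+\varepsilon$ and $\frac75+\varepsilon$ of Epstein, Levin and Menahem.

## 1 Introduction

A traffic stream in a SONET/WDM ring occupies one wavelength along its route and needs an add-drop multiplexer (ADM) at both of its ends. Two streams that meet at an endpoint can share the ADM there if they use the same wavelength. However, streams whose routes overlap must use different wavelengths. We study how to minimize the number of ADMs under this constraint, in the two standard versions of the problem. In both, the ring has vertices $0,\dots,n-1$ in clockwise order, and a *link* joins each vertex to the next. Each stream has two distinct endpoints, and identical streams are allowed and are listed separately.

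**The arc version.** The input is a collection $E$ of arcs, where the arc $(i,j)$ uses the links on the clockwise route from $i$ to $j$. A solution partitions $E$ into classes so that no two arcs of a class use a common link. A class costs the number of distinct endpoints of its arcs, and the total cost is to be minimized.

This problem is NP-hard, as shown by Liu, Li, Wan and Frieder [11]. Călinescu and Wan [3] gave a $\frac32$-approximation. Shalom and Zaks [13] reached $\frac{10}{7}+\varepsilon$ by first packing short cycles with the local search of Hurkens and Schrijver [10]. Epstein and Levin [5] reached $\frac{98}{69}$ with greedy and matching steps. The best ratio known to us is $\frac{47}{34}+\varepsilon\approx1.382$, obtained by Epstein, Levin and Menahem [6] by taking the best of five algorithms.

**The chord version.** Here $E$ consists of chords, that is, unordered pairs of vertices. A solution turns every chord into one of its two arcs and then partitions these arcs as above. Călinescu and Wan [3] proved NP-hardness and gave the ratio $\frac32$. It was lowered to $\frac{10}{7}$ in [4] and to $\frac75+\varepsilon$ in [6].

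**Our results.** For every fixed $\varepsilon>0$, we obtain the ratio $\frac54+\varepsilon$ for the arc version (Section 2, Theorem 6) and $\frac43+\varepsilon$ for the chord version (Section 3, Theorem 10). The algorithms are deterministic and apply to all instances. Their running times are polynomial, with degrees that grow rapidly with $1/\varepsilon$.

For the arc version we cut the ring at one link and express the possible repairs of this cut as one packing problem, which we solve approximately by a single local search. For the chord version we take the better of two algorithms, each of which begins with a local search. This settles the question, raised in [6], of whether local search helps in the chord version.

Both results need a packing guarantee that holds for objects of several small sizes at once. The general ratios for $k$-set packing, including the recent ratio $(\frac14+o(1))k$ [8, 9], are stated in terms of the largest size only. We therefore analyze local optima directly.

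## 2 An algorithm for the arc version

### 2.1 Preliminaries

We follow the terminology of [3, 6]. A directed walk of input arcs that uses no link twice is a *cycle* if it is closed and a *chain* otherwise. Splitting a class into its connected components does not change the cost. Thus we view a solution as a partition of $E$ into cycles and chains, and its cost is $|E|$ plus the number of chains. We write $\mathrm{OPT}$ for a fixed optimal solution and also for its cost. For a function $f$ and a set $X$, we let $f(X)=\sum_{x\in X}f(x)$.

An arc is *crossing* if it uses the link from $n-1$ to $0$, and *ordinary* otherwise. Let $L$ be the number of crossing arcs. Every cycle has exactly one crossing arc, and every chain has at most one.

For a set $F$ of arcs, let $\delta_F(x)$ be the out-degree minus the in-degree of the vertex $x$ in $F$. The *deficiency* of $F$ is $D(F)=\frac12\sum_x|\delta_F(x)|$, and we put $D=D(E)$. We use two known facts.

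**(F1)** *A set $F$ of ordinary arcs can be partitioned into $D(F)$ chains in polynomial time* [7]. At every vertex, join as many incoming arcs as possible to distinct outgoing arcs. Ordinary arcs lead from smaller to larger vertices, so the resulting walks are chains, and $\max\{\delta_F(x),0\}$ of them start at $x$.

**(F2)** *Every cycle of two arcs is a class of some optimal solution* [3]. Suppose that $(x,y)$ and $(y,x)$ lie in different classes. The other arcs of these two classes use pairwise disjoint sets of links and can form one class. Both old classes paid for $x$ and $y$, so making $\{(x,y),(y,x)\}$ the second class does not increase the cost.

#### 2.1.1 The local search

Consider a finite set of *items* with a symmetric conflict relation, in which every item conflicts with itself. A *packing* is a set of items in which no two distinct members conflict. Every item $S$ has a positive integer *potential* $\varphi(S)$.

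Procedure $\mathrm{LS}(\varphi,t)$ maintains a packing $\mathcal A$, which is initially empty. For a set $X$ of items, let $N(X)$ be the set of members of $\mathcal A$ that conflict with a member of $X$. As long as some packing $X$ has $|X|\le t$ and $\varphi(X)>\varphi(N(X))$, the procedure replaces $\mathcal A$ by $(\mathcal A\setminus N(X))\cup X$. Each step increases $\varphi(\mathcal A)$. Hence, for constant $t$ and bounded potentials, the running time is polynomial in the number of items.

To compare the output $\mathcal A$ with another packing $\mathcal O$, we use the bipartite *conflict graph* on disjoint copies of $\mathcal O$ and $\mathcal A$. We write $N(\cdot)$ for its neighborhoods. Every $O\in\mathcal O$ has a neighbor, since otherwise it could be added to $\mathcal A$.

The next lemma divides the potential of each $A\in\mathcal A$ into *messages* $m(O,A)$ and a *slack* $s(A)$. Its proof builds on two known ideas. The recursion is a form of max-product message passing for independent sets (see [12]). The transfer of local optimality to a tree is related to the high-girth reduction of Arkin and Hassin [1], which also appears in Thiery's analysis of large exchanges [14].

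**Lemma 1** *Let $\Delta\ge2$ and $R\ge1$ be integers, and let $\mathcal A$ be the output of $\mathrm{LS}(\varphi,\Delta^{2R})$. Let $\mathcal O$ be a packing for which the conflict graph has maximum degree at most $\Delta$. Then there are nonnegative integers $m(O,A)$ on the edges, nonnegative integers $s(A)$ for $A\in\mathcal A$, and a set $\mathcal O'\subseteq\mathcal O$ with $|\mathcal O\setminus\mathcal O'|\le\varphi(\mathcal A)/R$, such that*

$$s(A)+\sum_{O\in N(A)}m(O,A)=\varphi(A)\qquad\text{for all }A\in\mathcal A,\tag{1}$$

$$\varphi(O)\le\sum_{A\in N(O)}\bigl(m(O,A)+s(A)\bigr)-\max_{A\in N(O)}s(A)\qquad\text{for all }O\in\mathcal O'.\tag{2}$$

**Proof.** Let $m_0=0$ on all edges, and define

$$m_{r+1}(O,A)=\max\Bigl\{0,\ \varphi(O)-\sum_{A'\in N(O)\setminus\{A\}}\Bigl(\varphi(A')-\sum_{O'\in N(A')\setminus\{O\}}m_r(O',A')\Bigr)\Bigr\}.$$

These numbers are integers, and $m_{r+1}\ge m_r$ by induction. We claim that

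$$\sum_{O\in N(A_0)}m_r(O,A_0)\le\varphi(A_0)\qquad\text{for all }A_0\in\mathcal A\text{ and }r\le R.\tag{3}$$

Build a rooted tree whose nodes are labeled by vertices of the conflict graph. The root has label $A_0$ and level $r$. A node with label $A\in\mathcal A$ and level $q$ has one child for each $O\in N(A)$ that satisfies $m_q(O,A)>0$ and is not the label of its parent. This child, labeled $O$, has one child of level $q-1$ for each $A'\in N(O)\setminus\{A\}$. The construction stops at level $0$, because $m_0=0$.

Let $\mu(S)$ be the number of nodes labeled $S$. Unrolling the recursion gives

$$\sum_{O\in N(A_0)}m_r(O,A_0)-\varphi(A_0)=\sum_{O\in\mathcal O}\mu(O)\varphi(O)-\sum_{A\in\mathcal A}\mu(A)\varphi(A).$$

Consider an edge $OA$ of the conflict graph. Every node labeled $O$ has a tree neighbor labeled $A$, and every node labeled $A$ has at most one tree neighbor labeled $O$. Hence $\mu(A)\ge\mu(O)$. So if $X_i=\{O\in\mathcal O:\mu(O)\ge i\}$, then every $A\in N(X_i)$ has $\mu(A)\ge i$. For $i\ge1$ we also have $|X_i|\le\Delta+\Delta^3+\dots+\Delta^{2R-1}\le\Delta^{2R}$. Local optimality now yields

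$$\sum_O\mu(O)\varphi(O)=\sum_{i\ge1}\varphi(X_i)\le\sum_{i\ge1}\varphi(N(X_i))\le\sum_A\mu(A)\varphi(A),$$

which proves (3).

By (3), the sum of $m_R$ over all edges is at most $\varphi(\mathcal A)$. Choose $r<R$ for which the sum of $m_{r+1}-m_r$ is at most $\varphi(\mathcal A)/R$. Put $m=m_r$ and define $s$ by (1). Then $s\ge0$ by (3).

Let $\mathcal O'$ consist of those $O$ for which $m_{r+1}=m_r$ on all incident edges. By integrality, $|\mathcal O\setminus\mathcal O'|\le\varphi(\mathcal A)/R$. For $O\in\mathcal O'$ and any $A\in N(O)$, the recursion and (1) give

$$m(O,A)\ge\varphi(O)-\sum_{A'\in N(O)\setminus\{A\}}\bigl(s(A')+m(O,A')\bigr).$$

Taking a neighbor $A$ of largest slack gives (2). ■

### 2.2 The new algorithm

If every crossing arc forms its own chain and (F1) is applied to the other arcs, there are at most $D+2L$ chains. We pack small structures, each of which lowers this bound by one or two. Short cycles were packed in [13], and units of deficiency were used as packing elements in [6]. The new feature of our structures is that the two sides of a crossing arc are handled separately.

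**Notations.** Place $\delta_E(x)$ distinct *source tokens* at $x$ if $\delta_E(x)>0$, and $-\delta_E(x)$ distinct *sink tokens* if $\delta_E(x)<0$. There are $2D$ tokens in all. Each crossing arc $e$ has two private symbols $e^+$ and $e^-$, called its *terminals*.

A *forward extension* of $e$ is a possibly empty path $Q$ of ordinary arcs such that $e$ followed by $Q$ is a chain. Its *tip* is the last vertex of this chain, and it *uses* $e^+$ and the arcs of $Q$. Symmetrically, a *backward extension* is a possibly empty path $Q$ of ordinary arcs such that $Q$ followed by $e$ is a chain. Its tip is the first vertex of this chain, and it uses $e^-$ and the arcs of $Q$.

**Building blocks of the algorithm.** There are three kinds of items.

* A *cycle* with at least three and at most seven arcs. It uses its ordinary arcs and both terminals of its crossing arc.
* An *anchor*. This is a forward extension with a sink token at its tip, or a backward extension with a source token at its tip. The extension has at most two arcs. The anchor uses the token and everything that the extension uses.
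* A *junction*. This is a forward extension of one crossing arc and a backward extension of another, with the same tip and with at most one ordinary arc in total. It uses everything that the two extensions use.

Anchors and junctions are called *open*. The *order* of an open item is its number of ordinary arcs. Two items conflict if they use a common ordinary arc, terminal or token. They also conflict if one contains a forward extension and the other a backward extension of the same crossing arc, and these two paths share a link.

The members of any packing that conflict with a given item $S$ are therefore covered by the following list.

* **(N1)** At most one item for each ordinary arc of $S$.
* **(N2)** At most one anchor for the token of $S$, if $S$ has one.
* **(N3)** At most one item for each empty extension of $S$, namely an item that uses the same terminal.
* **(N4)** If $S$ is a cycle through the crossing arc $e$, or contains a nonempty extension of $e$: either one cycle or at most two open items, namely those that use $e^+$ or $e^-$.

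In particular, every conflict graph has maximum degree at most $8$.

Table 1 assigns three numbers to each item. The *saving* $v$ measures its benefit, the *weight* $w$ is used to compare with $\mathrm{OPT}$, and the potential $\varphi$ guides the search. The idea of guiding a set packing search by a function other than the objective is due to Berman [2].

| Item | Saving $v$ | Weight $w$ | Potential $\varphi$ |
|---|---|---|---|
| Cycle of $3,4,5,6,7$ arcs | $2$ | $5,4,3,2,1$ | $7,5,3,2,1$ |
| Anchor of order $0,1,2$ | $1$ | $3,2,1$ | $4,2,1$ |
| Junction of order $0,1$ | $1$ | $2,1$ | $2,1$ |

Table 1: The items

**Statement of the algorithm.** Let $R=\lceil10/\varepsilon\rceil$. Algorithm REPAIR has four steps.

1. Output and delete two-arc cycles until none is left. From now on, $E$, $D$, $L$ and the items refer to the remaining instance.
2. Compute a packing $\mathcal A$ by $\mathrm{LS}(\varphi,8^{2R})$, and output its cycles.
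3. For every other crossing arc $e$, output the *piece* formed by $e$ and its extensions in $\mathcal A$. There is at most one extension in each direction.
4. Apply (F1) to the arcs that are left.

The two extensions in a piece share no link, so every piece is a chain or a cycle. Hence the output is feasible. There are $O(|E|^7)$ items, so the running time is polynomial. By (F2), step 1 contributes the same amount to our cost and to the optimum. We may therefore assume that $E$ has no two-arc cycle.

**Analysis.** We first relate packings to the cost of the algorithm and to the optimal cost.

**Lemma 2** *The cost of* REPAIR *is at most $|E|+D+2L-v(\mathcal A)$.*

**Proof.** Suppose that $\mathcal A$ has $z$ cycles and $y$ open items, so that there are $L-z$ pieces. Let $F$ be the set of arcs left for step 4, and let $\mathbf 1_x$ be the unit vector of the vertex $x$. The vector $\delta_F$ is a sum of $2D+2(L-z)$ terms:

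* a term $+\mathbf 1_x$ for each source token at $x$ and each piece ending at $x$;
* a term $-\mathbf 1_x$ for each sink token at $x$ and each piece starting at $x$.

Every anchor and every junction identifies two terms that cancel, and different items identify disjoint pairs. Thus $D(F)\le D+L-z-y$. Including the pieces, there are at most $D+2L-2z-y=D+2L-v(\mathcal A)$ chains. ■

**Lemma 3** *There is a packing $\mathcal O$ with $w(\mathcal O)\ge4(|E|+D+2L)-5\,\mathrm{OPT}$.*

**Proof.** At a vertex $x$, the number of chains of $\mathrm{OPT}$ that start minus the number that end is $\delta_E(x)$. At each vertex, form as many disjoint pairs of an end and a start as possible. Assign the source tokens bijectively to the unpaired starts at their vertices, and the sink tokens to the unpaired ends. If there are $J$ pairs in total, then $\mathrm{OPT}=|E|+D+J$. We must therefore obtain weight at least $8L-\mathrm{OPT}-4J$.

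A chain of $\mathrm{OPT}$ with a crossing arc consists of this arc and two extensions, which we call its *arms*. If they have $i$ and $j$ arcs, the chain costs $i+j+2$, and $8-(i+j+2)=(3-i)+(3-j)$. Dropping the cost of the chains that have no crossing arc gives

$$8L-\mathrm{OPT}-4J\le\sum_{\text{cycles }C}(8-|C|)+\sum_{\text{arms }Q}(3-|Q|)-4J.$$

We split the right-hand side into the following contributions.

* A cycle $C$ contributes $8-|C|$. If this is positive, then $C$ is an item of this weight.
* An arm $Q$ whose chain end or start received a token contributes $3-|Q|$. If this is positive, then $Q$ and the token form an anchor of this weight.
* A pair contributes $-4$ plus the terms of the arms involved in it. With at most one arm, this is negative. With two arms, of $i$ and $j$ arcs, it equals $2-i-j$. The two arms belong to different chains, since a chain is not closed. So if $2-i-j>0$, they form a junction of this weight.

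Let $\mathcal O$ consist of the items obtained from the positive contributions. They use distinct ordinary arcs, terminals and tokens, and the two arms of a chain share no link. Hence $\mathcal O$ is a packing of the required weight. ■

**The charging scheme.** It remains to show that $w(\mathcal O)$ is at most about $4v(\mathcal A)$. Apply Lemma 1 to $\mathcal A$ and $\mathcal O$ with $\Delta=8$. Let $c(O)=3$ if $O$ is a cycle and $c(O)=2$ if $O$ is open. Table 1 shows that

$$2w(O)=\varphi(O)+\min\{\varphi(O),c(O)\}.\tag{4}$$

Along every edge of the conflict graph, $A$ pays to $O$ the message $m(O,A)$ and a *bonus* $b(O,A)$. With $m=m(O,A)$, $s=s(A)$ and $c=c(O)$, the bonus is

$$b=\begin{cases}
2c/3&\text{if }(s,m)=(1,0),\\
\min\{m+s,c\}&\text{if }s\le2\text{ and }(s,m)\ne(1,0),\\
(s+3)/2&\text{if }s\ge3\text{ and }O\text{ is a cycle},\\
2&\text{if }s\ge3,\ O\text{ is open and }A\text{ is a cycle},\\
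s&\text{if }s\ge3\text{ and both items are open}.
\end{cases}$$

In all cases,

$$b\ge\min\{m+s,c\},\qquad\text{and}\qquad b\ge2c/3\ \text{ if }s\ge1.\tag{5}$$

**Lemma 4** *Every $O\in\mathcal O'$ receives at least $2w(O)$.*

**Proof.** Write $\varphi=\varphi(O)$ and $c=c(O)$. Number the neighbors of $O$ so that their slacks satisfy $s_1\ge s_2\ge\cdots$, and let $m_i$ and $b_i$ be the corresponding messages and bonuses. Put $M=\sum_im_i$, $B=\sum_ib_i$ and $\rho=\varphi-M$. By (4), we need

$$B\ge\rho+\min\{\varphi,c\}.$$

If $\rho\le0$, then (5) gives $B\ge\min\{M,c\}\ge\min\{\varphi,c\}$, and we are done. Assume that $\rho\ge1$. By (2), $\sum_{i\ge2}s_i\ge\rho$. In particular $s_1\ge s_2\ge1$, so $b_1,b_2\ge2c/3$.

*Case 1: $O$ is open.* There are four possibilities.

* If $\varphi=1$, then $\rho=1$ and $B\ge8/3>2$.
* If $\varphi\ge2$ and $\rho=1$, then some $m_i$ is positive. By (5), $b_i\ge2$ if $i\le2$, and $b_i\ge1$ if $i\ge3$. In both cases $B>3$.
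* If $\varphi=\rho=2$, then $s_2\ge2$ or $s_3\ge1$. So there are two bonuses of at least $2$ or three of at least $4/3$, and $B\ge4$.
* If $\varphi=4$ and $\rho\ge2$, then $O$ is an anchor of order $0$. By (N2) and (N3) it has exactly two neighbors, and one of them is an anchor. Both slacks are at least $\rho\ge2$. The bonus from that anchor equals its slack, and the other bonus is at least $2$. Thus $B\ge\rho+2$.

*Case 2: $O$ is a cycle.* By (5), $b_i\ge s_i$ whenever $s_i\le3$.

Suppose first that $s_2\ge3$. Then $b_1+b_2\ge s_2+3$. If $s_i\le3$ for all $i\ge3$, we get $B\ge3+\sum_{i\ge2}s_i\ge\rho+3$. Otherwise three bonuses are at least $7/2$, and $B>10\ge\rho+3$.

Now suppose that $s_2\le2$. Then

$$B=b_1+\sum_{i\ge2}b_i\ge2+\sum_{i\ge2}s_i\ge2+\rho.\tag{6}$$

This suffices if $\varphi\le2$. For $\varphi\in\{3,5,7\}$ we need one more unit in (6). We gain it if $s_1\ge3$, because then $b_1\ge3$. We also gain it if $s_i=1$ for some $i\ge2$, because then $b_i\ge2$. In the remaining case, $s_1=2$ and every slack is $0$ or $2$. If some $m_i$ is positive, then $b_i\ge s_i+1$ by (5), which supplies the unit. If no $m_i$ is positive, then $\rho=\varphi$ is odd while $\sum_{i\ge2}s_i$ is even, so the last inequality of (6) supplies it. ■

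**Lemma 5** *Every $A\in\mathcal A$ pays at most $8v(A)$.*

**Proof.** Write $\varphi=\varphi(A)$ and $s=s(A)$. By (1), the messages of $A$ sum to $\varphi-s$. If $s=0$, no bonus exceeds its message, so $A$ pays at most $2\varphi\le8v(A)$. Assume that $s\ge1$.

*Case 1: $A$ is a cycle of $k$ arcs.* It has at most $k-1$ neighbors of type (N1). Its other neighbors are one cycle or at most two open items.

If $s\ge3$, then $k\le5$, and the payment is at most

$$\varphi-s+(k-1)\frac{s+3}{2}+\max\Bigl\{\frac{s+3}{2},4\Bigr\}.$$

Since $k\ge3$, this expression is nondecreasing in $s$, and we evaluate it at $s=\varphi$.

If $s\in\{1,2\}$, every bonus is at most $2$, except that a cycle whose message is at least $3-s$ gets the bonus $3$. The neighbors of type (N4) get bonuses of at most $4$ in total. Hence the payment is at most

$$\varphi-s+2(k-1)+\min\Bigl\{k-1,\Bigl\lfloor\frac{\varphi-s}{3-s}\Bigr\rfloor\Bigr\}+4.$$

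Table 2 lists the values of these bounds. None exceeds $16=8v(A)$.

| $(k,\varphi)$ | $(3,7)$ | $(4,5)$ | $(5,3)$ | $(6,2)$ | $(7,1)$ |
|---|---|---|---|---|---|
| $s=1$ | 16 | 16 | 15 | 15 | 16 |
| $s=2$ | 15 | 16 | 14 | 14 | – |
| $s\ge3$ | 15 | 16 | 16 | – | – |

Table 2: Upper bounds on the payment of a cycle

*Case 2: $A$ is an anchor of order $0$.* Here $\varphi=4$. There are at most two neighbors, and at most one of them is a cycle. If $s\le2$, the payment is at most $(4-s)+3+2\le8$. If $s\ge3$, each bonus is at most $s$, and the payment is at most $4-s+2s\le8$.

*Case 3: $A$ is any other open item.* Now $m+s\le\varphi\le2$ on every edge at $A$, so every bonus is at most $2$.

* A junction of order $0$ has at most two neighbors and pays at most $1+4$.
* A junction of order $1$, or an anchor of order $1$ with $s=2$, has only zero messages and at most four neighbors. It pays at most $8$.
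* An anchor of order $2$ has $s=1$ and only zero messages, so it pays $2$ to a cycle and $\frac43$ to an open item. Types (N1), (N2) and (N4) receive at most $4$, $\frac43$ and $\frac83$, respectively. The total is at most $8$.
* For an anchor of order $1$ with $s=1$, the same count with zero messages gives $2+\frac43+\frac83=6$. Its single unit of message adds $1$ and raises one bonus by at most $\frac23$. The total is below $8$. ■

**Bounding the cost of REPAIR.** We can now combine the estimates.

**Theorem 6** *For every fixed $\varepsilon>0$,* REPAIR *is a polynomial time algorithm for the arc version with approximation ratio at most $\frac54+\varepsilon$.*

**Proof.** Lemmas 4 and 5 give $w(\mathcal O')\le4v(\mathcal A)$. The potential of an item is at most four times the number of terminals it uses, so $\varphi(\mathcal A)\le8L\le8\,\mathrm{OPT}$. All weights are at most $5$, and Lemma 1 gives $w(\mathcal O\setminus\mathcal O')\le40\,\mathrm{OPT}/R$. By Lemma 3,

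$$v(\mathcal A)\ge\frac{w(\mathcal O)}4-\frac{10}{R}\,\mathrm{OPT}\ge|E|+D+2L-\Bigl(\frac54+\varepsilon\Bigr)\mathrm{OPT}.$$

The theorem follows from Lemma 2. ■

## 3 The chord version

A set of chords is called a cycle or a chain if it can be routed as one. Thus a cycle of $k\ge2$ chords has vertices $x_1<\dots<x_k$ and consists of the chords $x_1x_2,\dots,x_{k-1}x_k$ and $x_kx_1$. Let $CY_i$ and $CH_i$ be the numbers of cycles and chains of $\mathrm{OPT}$ with $i$ chords, and let $CY=\sum_iCY_i$ and $CH=\sum_iCH_i$.

Put $K=\max\{3,\lceil2/\varepsilon\rceil\}$. As in [6], we handle the connected components of the input separately, and we solve those with at most $K$ chords by enumeration. So assume that $E$ is connected and $|E|>K$.

The algorithms of [4, 6] choose between two solutions. One routes all chords so as to avoid a fixed link. The other removes cycles greedily and pairs up the remaining chords. We keep this plan and improve both solutions, using the following consequences of Lemma 1. Part (a) is a version of the bound of [10] for sets of different sizes. Part (b) uses squared weights, as in [2].

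**Lemma 7** *Fix $\gamma>0$ and an integer $\Delta\ge2$. Let the items be sets of size at most $\Delta$, where two sets conflict when they intersect.*

*(a) If all sizes are at least $2$, one can find in polynomial time a packing $\mathcal A$ such that $\sum_{A\in\mathcal A}|A|\ge2|\mathcal O|-\gamma|\mathcal A|$ for every packing $\mathcal O$.*

*(b) If all sizes are at least $4$, one can find in polynomial time a packing $\mathcal A$ such that $(1+\gamma)|\mathcal A|\ge\sum_{O\in\mathcal O}2/|O|$ for every packing $\mathcal O$.*

**Proof.** In a conflict graph, a set $S$ has at most $|S|$ neighbors. In both parts we run $\mathrm{LS}(\varphi,\Delta^{2R})$ and apply Lemma 1.

(a) Take $\varphi=1$ and $R=\lceil2/\gamma\rceil$. Let $A$ pay $s(A)+2m(O,A)$ to each neighbor $O$. By (1), it pays at most $|A|$ if $s(A)=1$, and it pays $2\le|A|$ if $s(A)=0$. By (2), every $O\in\mathcal O'$ has a positive message or two neighbors of positive slack, so it receives at least $2$. Finally, $2|\mathcal O\setminus\mathcal O'|\le\gamma|\mathcal A|$.

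(b) Take $Z=\Delta!$, $\varphi(S)=(Z/|S|)^2$ and $R=\lceil Z^2/\gamma\rceil$. Let $A$ pay $\sqrt{m(O,A)+s(A)/4}$ to each neighbor $O$.

Consider $O\in\mathcal O'$, with messages $m_i$ and neighbor slacks $s_1\ge s_2\ge\cdots$, and put $U=\sum_i\sqrt{s_i}$. Then $\sum_{i\ge2}s_i\le\sqrt{s_1}\,(U-\sqrt{s_1})\le U^2/4$. By (2),

$$\frac Z{|O|}\le\sqrt{\sum_im_i+U^2/4}\le\sum_i\sqrt{m_i+s_i/4}.$$

The last step is the triangle inequality for the vectors $\sqrt{m_i}\,\mathbf e_i+\frac12\sqrt{s_i}\,\mathbf e_0$, where $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal. So $O$ receives at least $Z/|O|$.

By the Cauchy–Schwarz inequality and (1), a set $A$ of size $d\ge4$ pays at most

$$\sqrt{d\Bigl(\sum_Om(O,A)+\frac d4\,s(A)\Bigr)}\le\frac d2\sqrt{\varphi(A)}=\frac Z2.$$

Hence $\sum_{O\in\mathcal O'}2/|O|\le|\mathcal A|$. There are at most $Z^2|\mathcal A|/R\le\gamma|\mathcal A|$ other members of $\mathcal O$, and each contributes less than $1$. ■

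Our first algorithm, SWEEP, orients each chord from its smaller to its larger endpoint, which makes it an ordinary arc. Let $\delta=\delta_E$ and $D$ refer to this orientation. Place $\lfloor|\delta(x)|/2\rfloor$ *double tokens* at each vertex $x$. They are of source type if $\delta(x)>0$ and of sink type if $\delta(x)<0$. An item consists of the chords of a cycle with $k\le K$ chords, a source double token at its smallest vertex, and a sink double token at its largest vertex. Its size is $k+2\ge4$. The algorithm computes a packing by Lemma 7(b) with $\gamma=1/K$, outputs its cycles, routed as cycles, and applies (F1) to the remaining oriented chords.

**Lemma 8** *The cost of* SWEEP *is at most*

$$\sum_i\bigl(i+\min\{i,3\}\bigr)CH_i+\sum_i\Bigl(i+\frac{2i}{i+2}\Bigr)CY_i+\frac{2|E|}K.$$

**Proof.** Deleting a cycle lowers $\delta$ by $2$ at its smallest vertex, raises $\delta$ by $2$ at its largest vertex, and changes no other value. The tokens ensure that each of these changes reduces $|\delta|$ by $2$. Hence the computed packing $\mathcal A$ gives a solution of cost $|E|+D-2|\mathcal A|$.

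Split every component of $\mathrm{OPT}$ into directed paths of the orientation by isolating the chord that $\mathrm{OPT}$ routes as a crossing arc, if there is one. A chain of $i$ chords gives at most $\min\{i,3\}$ paths. A cycle gives two paths, both from its smallest to its largest vertex. Let $p_x$ of the paths start at $x$ and $q_x$ end there, and put $W=\sum_x\min\{p_x,q_x\}$. Since $\delta(x)=p_x-q_x$,

$$D\le\sum_i\min\{i,3\}CH_i+2\,CY-W.\tag{7}$$

Each cycle of $\mathrm{OPT}$ requests a source double token at its smallest vertex and a sink double token at its largest. Consider a vertex $x$ with $p_x\ge q_x$. It has at most $\lfloor q_x/2\rfloor$ requests of sink type. It has at most $\lfloor p_x/2\rfloor$ requests of source type, and it holds $\lfloor(p_x-q_x)/2\rfloor\ge\lfloor p_x/2\rfloor-\lceil q_x/2\rceil$ source double tokens. So all but at most $q_x$ of its requests can be granted. The case $p_x<q_x$ is symmetric. Therefore all but at most $W$ cycles receive both tokens.

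The cycles that receive both tokens and have at most $K$ chords give a packing. At most $|E|/K$ cycles have more than $K$ chords. Using Lemma 7(b), $2|\mathcal A|\le|E|$, and $\frac4{i+2}\le1$ for $i\ge2$, we obtain

$$2|\mathcal A|\ge\sum_i\frac4{i+2}\,CY_i-W-\frac{2|E|}K.$$

Subtracting this from (7) and adding $|E|$ proves the lemma. ■

The second algorithm relies on a fact that was also used in [6]: *a connected set of $h$ chords has a solution of cost at most $\lceil3h/2\rceil$, which can be found in polynomial time.* To see this, root a spanning tree and process the vertices from the leaves up. At a non-root vertex, pair up the unpaired incident chords other than the chord to the parent, adding that chord if their number is odd. After pairing at the root, at most one chord is left. Two chords with a common endpoint can always be routed as a chain or a cycle, at cost at most $3$.

Algorithm PAIR applies Lemma 7(a), with $\gamma=1/K$, to the cycles of at most $K$ chords, regarded as sets of chords. It outputs the selected cycles. Let $F$ be their union. Each connected component of $E\setminus F$ is solved optimally if it has at most $K$ chords, and by pairing otherwise.

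**Lemma 9** *If $E$ is connected and $|E|>K$, the cost of* PAIR *is at most*

$$\sum_i\Bigl(\frac{3i}2+\frac13\Bigr)CH_i+\sum_i\Bigl(\frac{3i}2-\frac23\Bigr)CY_i+\frac{2|E|}K.$$

**Proof.** Call a component of $E\setminus F$ with $h\le K$ chords *bad* if its optimal cost exceeds $3h/2$. In that case $h$ is odd and the excess is $\frac12$. Let $g$ be the number of bad components. At most $|E|/K$ components have more than $K$ chords, so the cost of PAIR is at most

$$\frac32|E|-\frac{|F|}2+\frac g2+\frac{|E|}{2K}.\tag{8}$$

Put a coin on every vertex of every selected cycle, and a coin on each of the two end vertices of every chain of $\mathrm{OPT}$. This uses $|F|+2\,CH$ coins. We claim that the vertices of a bad component $H$, with $h$ chords, hold at least three coins.

Suppose first that $H$ has a vertex of odd degree. Then it has two such vertices. All degrees in $F$ are even, so these vertices have odd degree in $E$, and each is an end of a chain of $\mathrm{OPT}$. Since $E$ is connected and $H\ne E$, some selected cycle also meets $H$. This gives three coins.

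Suppose next that all degrees in $H$ are even. Then $h\ne1$. Also $h\ne3$, because $H$ would be a triangle, which is a cycle of cost $3$. Hence $h\ge5$. Deleting $F$ breaks the components of $\mathrm{OPT}$ into cycles and chains, and those inside $H$ form a solution for $H$. Since $H$ is bad, this solution has more than $h/2$ chains, so its chains have at least six ends in total. Each such end is either an end of a chain of $\mathrm{OPT}$, or is joined in $\mathrm{OPT}$ to a chord of $F$ at the same vertex. A selected cycle has two chords at each of its vertices, and each is joined there to at most one end. So every coin accounts for at most two of the ends, and the claim follows.

The components are vertex-disjoint, and thus $3g\le|F|+2\,CH$. Now (8) is at most

$$\frac32|E|-\frac{|F|}3+\frac{CH}3+\frac{|E|}{2K}.$$

At least $CY-|E|/K$ cycles of $\mathrm{OPT}$ have at most $K$ chords. Lemma 7(a) therefore gives $|F|\ge2\,CY-3|E|/K$, and the stated bound follows. ■

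**Theorem 10** *For every fixed $\varepsilon>0$, the chord version has a polynomial time algorithm with approximation ratio at most $\frac43+\varepsilon$.*

**Proof.** On each connected component with more than $K$ chords, return the cheaper of the solutions of PAIR and SWEEP. Its cost is at most $\frac47$ times the bound of Lemma 9 plus $\frac37$ times the bound of Lemma 8. In this combination, the coefficient of $CY_i$ is

$$\frac17\Bigl(9i-\frac83+\frac{6i}{i+2}\Bigr)=\frac{4i}3-\frac{(i-4)^2}{21(i+2)}\le\frac{4i}3,$$

and the coefficient of $CH_i$ is

$$\frac17\Bigl(9i+\frac43+3\min\{i,3\}\Bigr)=\frac{4(i+1)}3-\frac{i+24-9\min\{i,3\}}{21}\le\frac{4(i+1)}3.$$

Since $\mathrm{OPT}=\sum_ii\,CY_i+\sum_i(i+1)CH_i\ge|E|$ and $2/K\le\varepsilon$, the cost is at most $(\frac43+\varepsilon)\mathrm{OPT}$. ■

## 4 Conclusion

We obtained the ratios $\frac54+\varepsilon$ for the arc version and $\frac43+\varepsilon$ for the chord version, using exchanges of constant size. In both analyses, the estimates leave no room on cycles of four streams. Exchanges of logarithmic size give better ratios for unweighted set packing (see the account in [8]). It remains open whether Lemma 1 has an analogue for such exchanges that lowers the two ratios further.

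## References

[1] E. M. Arkin and R. Hassin, On local search for weighted $k$-set packing, *Mathematics of Operations Research*, **23(3)**, 640-648, 1998.

[2] P. Berman, A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs, *Proc. SWAT 2000*, 214-219, 2000.

[3] G. Călinescu and P.-J. Wan, Traffic partition in WDM/SONET rings to minimize SONET ADMs, *Journal of Combinatorial Optimization*, **6**, 425-453, 2002.

[4] L. Epstein and A. Levin, The chord version for SONET ADMs minimization, *Theoretical Computer Science*, **349(3)**, 337-346, 2005.

[5] L. Epstein and A. Levin, Better bounds for minimizing SONET ADMs, *Journal of Computer and System Sciences*, **75(2)**, 122-136, 2009.

[6] L. Epstein, A. Levin and B. Menahem, Minimization of SONET ADMs in ring networks revisited, *Computing*, **87(1-2)**, 3-19, 2010.

[7] O. Gerstel, P. Lin and G. Sasaki, Wavelength assignment in a WDM ring to minimize cost of embedded SONET rings, *Proc. INFOCOM 1998*, **1**, 94-101, 1998.

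[8] M. Hajiaghayi and D. Mittal, Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662, 2026.

[9] M. Hu, J. Ma, J. Wu, A. Zhang and Y. Chen, Almost tight bound for weighted $k$-set packing, arXiv:2612.06893, 2026.

[10] C. A. J. Hurkens and A. Schrijver, On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems, *SIAM Journal on Discrete Mathematics*, **2(1)**, 68-72, 1989.

[11] L. Liu, X. Li, P.-J. Wan and O. Frieder, Wavelength assignment in WDM rings to minimize SONET ADMs, *Proc. INFOCOM 2000*, **2**, 1020-1025, 2000.

[12] S. Sanghavi, D. Shah and A. Willsky, Message-passing for maximum weight independent set, arXiv:0807.5091, 2008.

[13] M. Shalom and S. Zaks, A $10/7+\varepsilon$ approximation for minimizing the number of ADMs in SONET rings, *IEEE/ACM Transactions on Networking*, **15(6)**, 1593-1602, 2007.

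[14] T. Thiery, *Approximation algorithms for independence systems*, Ph.D. thesis, Queen Mary University of London, 2023.
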